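# FedDyS: Optimal Round Complexity of Federated Learning for Every Client Weighting and Similarity Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—A *federated learning* (FL) server often knows which clients resemble each other, but it has been unknown how much this knowledge can improve the convergence rate. In this paper, we determine the dimension-free round complexity of smooth non-convex FL, up to *universal constants*, for *every* vector of client weights and *every* metric that bounds pairwise gradient dissimilarity. With $M$ clients per round and two gradients per client, finding an $\epsilon$-stationary point takes $\Theta(L\Delta/\epsilon^2+Q/M)$ rounds, where $Q$ is the value of a static unbiased sampling problem. The bound is attained by FedDyS, which pairs each level of a dyadic momentum with its own selection rule. The matching lower bound covers all randomized algorithms, even when the clients are picked by an observer who knows every loss function. When sampling dominates the cost, additional local steps save at most a squared logarithm. For a large population of intrinsic dimension $D$, the optimal rate is $T^{-(2D+4)/(3D+4)}$, which beats $T^{-2/3}$ for every finite $D$.**

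## I. Introduction

An FL server can contact only a few clients per round, and their gradients disagree [2]. Two remedies are common. *Momentum* reuses information from earlier models, and *client selection* lets one client represent others that resemble it [3].

Wang *et al.* [1] argue that the two should be designed together. Their FedMoS combines two momentum buffers with an unbiased selection scheme based on client weights and similarity clusters. However, their stated $\mathcal O(T^{-2/3})$ rate is the same for every unbiased scheme, and the effect of selection on convergence is shown only by experiment. Existing optimality results [4]–[7] treat all clients as equally dissimilar. This leaves the underlying question open: *given the weights and similarities of the clients, what is the best rate that any joint design can achieve?*

There are three obstacles. First, even the one-round selection problem is not described by cluster sizes in a general metric. Second, different parts of a population need refreshing at different frequencies, so a tight lower bound must be hard at many time scales at once. Third, the server may be biased or adaptive, and may probe clients before choosing them.

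In this paper, we overcome these obstacles. Our contributions are as follows.

- We characterize the optimal round complexity for every weighted metric space of clients, with no regularity assumption and no logarithmic gap (Theorem 1). Unbiased selection fixed before training is optimal.
- We characterize the one-round selection problem by a spectral quantity of the population (Theorem 3). Our lower bounds rest on this description.
- We limit the gain from local steps (Theorem 2), and obtain the exact rate for $D$-dimensional populations with any number of local steps (Corollary 1).

## II. Preliminary and System Overview

### A. Federated Learning

There are $N$ clients with weights $p_i>0$, $\sum_ip_i=1$, and losses $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\sum_ip_if_i$.

In each round, the server selects at most $M\le N$ clients and sends them arbitrary messages. Each selected client makes at most $I$ adaptive *queries* $x\mapsto(f_i(x),\nabla f_i(x))$ and returns an arbitrary message. One client taking part in one round is a *participation*. All parties may randomize and keep state. After $T$ rounds, the server outputs $\hat x$, and it *succeeds* if $\|\nabla f(\hat x)\|\le\epsilon$.

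An algorithm is *$A$-informed* if it also receives $A$ bits that depend arbitrarily on all losses and on its random seed. These bits can name every selected client, or carry finite-precision losses and gradient norms from unselected clients.

### B. FedDyS Overview

*1) Client Selection:* A *selection rule* is a random vector $w\in\mathbb R^N$ with finitely many values and $\mathbb E[w]=p$. Its support is the selected set, and $|w|$ denotes the expected support size. Entries may be dependent or negative. The independent draws of [1], [3] are special cases.

*2) Dyadic Momentum:* At step $t\ge1$, let $h$ be the largest power of two dividing $t$. The server draws weights $w^t$ and sets

$$u^t=u^{t-h}+\sum\nolimits_iw_i^t\big(\nabla f_i(x^t)-\nabla f_i(x^{t-h})\big).\tag{1}$$

This recursion comes from nested and tree-based variance reduction [10], [11]. It needs logarithmically many buffers at the server and none at the clients. What we show is that, with the right rule for each lag $h$, it cannot be improved.

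## III. Dyadic Momentum-Based FedDyS

### A. FedDyS Design

Let $L$ and $\Delta$ be the smoothness and gap bounds assumed below. Let $J$ be the least power of two with $J\ge L\Delta/\epsilon^2$, and let $\mathcal R=\{1,2,4,\dots,J\}$ be the set of *scales*.

**Algorithm 1: FedDyS**

**Input:** rules $w_0$ and $(w_s)_{s\in\mathcal R}$, stepsize $\gamma=\epsilon/(8L)$, and $x^0=0$.

1. For $t=0,\dots,128J-1$:
   - Let $w^t$ be the average of $2^{17}$ fresh copies of $w_0$ if $t=0$, and of $w_{\min\{h,J\}}$ otherwise.
   - Contact the support of $w^t$, at most $M$ clients per round.
   - Set $u^0=\sum_iw_i^0\nabla f_i(x^0)$ if $t=0$, and use Eq. (1) otherwise.
   - Set $x^{t+1}=x^t-\gamma u^t/\|u^t\|$, with $0/0=0$.
2. Output a uniformly random one of $x^0,\dots,x^{128J-1}$.

### B. Model Assumptions

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Initial Gap). *$f(0)-\inf f\le\Delta$.*

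**Assumption 3** (Similarity Metric). *The server knows a pseudometric $\rho$ such that $\|\nabla f_i(x)-\nabla f_j(x)\|\le\rho_{ij}$ for all $i,j,x$.*

Up to a factor of two, the usual bounded dissimilarity is the case where all distances are equal. Pairwise bounds of this kind are used for coresets in [12]. For example, if the per-sample gradient is Lipschitz in the sample, then $\rho$ can be a multiple of the Wasserstein distance between local datasets.

Let $T_I^*$ be the least $T$ such that, in every dimension, some algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1–3. The letters $c,C$ denote positive universal constants that may change between uses. We assume $L\Delta/\epsilon^2\ge C$ throughout.

### C. Convergence Rate

*1) Main Results:* Let $\mathcal G_r$ contain all families $g=(g_1,\dots,g_N)$ of Euclidean vectors with $\|g_i\|\le r$ and $\|g_i-g_j\|\le\rho_{ij}$. The worst-case variance of a rule is

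$$V_r(w)=\sup_{g\in\mathcal G_r}\mathbb E\Big\|\sum\nolimits_i(w_i-p_i)g_i\Big\|^2.$$

Averaging $k$ independent copies divides $V_r(w)$ by $k$ and multiplies $|w|$ by at most $k$. With $G=\sqrt{2L\Delta}+\max_{i,j}\rho_{ij}$, define

$$Q=\inf\Big\{|w_0|+\sum_{s\in\mathcal R}\frac Js|w_s|\ :\ V_G(w_0)+\sum_{s\in\mathcal R}V_{s\epsilon}(w_s)\le\epsilon^2\Big\}.\tag{2}$$

This is a problem of sampling design alone. Full participation shows that $Q\le2JN$.

**Theorem 1.** *For all $N$, $p$, $\rho$ and $M$,*

$$c\Big(J+\frac QM\Big)\le T_2^*\le C\Big(J+\frac QM\Big).$$

*FedDyS attains the upper bound. For every fixed $A$, the lower bound also holds for $A$-informed algorithms, in dimension polynomial in $N$, $J$ and $A$.*

*2) Extension to Local Steps:*

**Theorem 2.** *Suppose $Q\ge CJ\log^2J$. For every fixed $I$ and $A$, in sufficiently high dimension, $A$-informed algorithms need at least $cQ/(M\log^2J)$ rounds.*

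The logarithms disappear for regular populations. Write $\mathcal B(i,r)=\{j:\rho_{ij}\le r\}$.

**Corollary 1.** *Fix $D>0$ and $a\ge1$, and put $s_*=(\varsigma/\epsilon)^{D/(D+2)}$. Suppose that*

$$a^{-1}(r/\varsigma)^D\le p(\mathcal B(i,r))\le a(r/\varsigma)^D$$

*for all $i$ and all $r\in[s_*\epsilon/2,2s_*\epsilon]$. If $\max\{M,C_{a,D}\}\le s_*\le J$, then for every $I\ge2$,*

$$T_I^*=\Theta_{a,D}\Big(\frac{L\Delta}{M\epsilon^2}\Big(\frac\varsigma\epsilon\Big)^{D/(D+2)}\Big).$$

A sufficiently fine uniform grid in $[0,\varsigma]^D$ satisfies the hypothesis. These results compare with earlier ones as follows.

- Without pairwise information, the optimal factor in place of $s_*$ is $\min\{\sqrt N,\varsigma/\epsilon\}$ [4]–[7]. This is our special case of equal weights and equal distances.
- Corollary 1 gives a squared gradient norm of order $T^{-(2D+4)/(3D+4)}$. This is $T^{-6/7}$ for $D=1$ and $T^{-4/5}$ for $D=2$. Similarity-based selection therefore changes the exponent.
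- Bias, adaptivity, client state and probing improve the worst case of Theorem 1 by at most a constant factor.

### D. Proof of the Upper Bound

Take feasible rules in Eq. (2) of cost at most $Q+1$. Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, the initial gradients lie in $\mathcal G_G$.

At lag $h\le64J$, the gradient differences in Eq. (1) have norm at most $h\epsilon/8$ and pairwise distances at most $2\rho_{ij}$. After division by 8, they lie in $\mathcal G_{s\epsilon}$ for $s=\min\{h,J\}$.

Let $\xi^t=u^t-\nabla f(x^t)$. Given the past, $\xi^t-\xi^{t-h}$ has mean zero. Hence

$$\mathbb E\|\xi^t\|^2\le\mathbb E\|\xi^{t-h}\|^2+64\cdot2^{-17}V_{s\epsilon}(w_s).$$

Unrolling to step 0 uses each lag at most once, and thus each scale at most seven times. So $\mathbb E\|\xi^t\|^2\le448\cdot2^{-17}\epsilon^2\le\epsilon^2/256$. Smoothness gives

$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|\xi^t\|+L\gamma^2/2.$$

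Summing over $t$ yields $\mathbb E\|\nabla f(\hat x)\|\le\epsilon/16+\epsilon/8+\epsilon/16=\epsilon/4$. The failure probability is thus at most $1/4$.

The expected number of participations is $\mathcal O(Q+1)$. Stop if it is exceeded twelvefold, which has probability at most $1/12$. The algorithm then uses $\mathcal O(J+Q/M)$ rounds and succeeds with probability at least $2/3$. ∎

## IV. Optimal Client Selection

We now show that whenever unbiased selection is expensive, some family of gradients defeats every small set of clients.

### A. Selection Problem Formulation

Charge a price $\kappa^2$ per selected client, and define

$$E(r,\kappa)=\inf\nolimits_w\{V_r(w)+\kappa^2|w|\}.$$

For a family $\phi$, omitting terms with $\phi_i=0$, put

$$\Sigma(\phi)=\sum\nolimits_ip_i\frac{\phi_i\phi_i^\top}{\|\phi_i\|},\qquad W(\phi)=\operatorname{tr}\Sigma(\phi)=\sum\nolimits_ip_i\|\phi_i\|.$$

Call $\phi\in\mathcal G_r$ an *$(r,\kappa)$-witness* if $\Sigma(\phi)\preceq\kappa\,\mathrm{Id}$. Let $W^*(r,\kappa)$ be the supremum of $W$ over these witnesses.

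**Theorem 3.** *Always $E(r,\kappa)\le3\kappa W^*(r,\kappa)$. If $W^*(r,\kappa)>2\kappa$, then also $E(r,\kappa)\ge\kappa W^*(r,\kappa)/16$.*

*Remark:* Cluster diameters can miss this value by an unbounded factor. Take uniform weights on $\{0,1\}^D$ with normalized Hamming distance. Every set of diameter at most $1/4$ has weight at most $e^{-D/8}$. Yet, by the Efron–Stein inequality, $n$ independent draws have variance at most $1/(4Dn)$.

### B. Selection Scheme Design

The first lemma combines a regularized form of Lewis's change of density [13] with a known identity for determinantal sampling [14]. We derive both.

**Lemma 1.** *Some $(r,\kappa)$-witness $\phi$ satisfies $E(r,\kappa)\le3\kappa W(\phi)$.*

*Proof.* The Gram matrices $K$ of families in $\mathcal G_r$ form a compact convex set. The pairs $(\operatorname{Cov}w,|w|)$ form a convex set, because rules can be mixed. The payoff $\langle\operatorname{Cov}w,K\rangle+\kappa^2|w|$ is affine in each argument. By the minimax theorem [18], a single $g\in\mathcal G_r$ satisfies

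$$E(r,\kappa)\le\mathbb E\Big\|\sum\nolimits_i(w_i-p_i)g_i\Big\|^2+\kappa^2|w|\quad\text{for every rule }w.\tag{3}$$

We construct a good rule for this $g$. A client with $g_i=0$ can be sampled with arbitrarily small probability and inverse-probability weight. This adds no variance in Eq. (3), so we omit such clients.

Minimize

$$\operatorname{tr}P-\log\det P+\frac2\kappa\sum\nolimits_ip_i(g_i^\top Pg_i)^{1/2}$$

over $P\succ0$. Sublevel sets are compact, so a minimizer exists. With $\phi_i=P^{1/2}g_i$, its first-order condition is

$$P^{-1}=\mathrm{Id}+\sum\nolimits_id_ig_ig_i^\top,\qquad d_i=\frac{p_i}{\kappa\|\phi_i\|}.$$

Thus $P\preceq\mathrm{Id}$ and $\Sigma(\phi)=\kappa(\mathrm{Id}-P)$, so $\phi$ is a witness.

For a client set $S$, let $\nu_S$ be the Gram determinant of $(\sqrt{d_i}g_i)_{i\in S}$, with $\nu_\emptyset=1$. Expansion in principal minors gives

$$\sum\nolimits_S\nu_S=\det\Big(\mathrm{Id}+\sum\nolimits_id_ig_ig_i^\top\Big).\tag{4}$$

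Draw $S$ with probability proportional to $\nu_S$. Differentiating the logarithm of Eq. (4) in $\log d_i$ shows that

$$\pi_i:=\Pr(i\in S)=d_ig_i^\top Pg_i=p_i\|\phi_i\|/\kappa.$$

Adjoining a further vector $v$ multiplies the right side of Eq. (4) by $1+v^\top Pv$. It multiplies the left side by $1+\mathbb E\operatorname{dist}(v,\operatorname{span}g_S)^2$. Taking $v=g_i$ gives $\mathbb E\operatorname{dist}(g_i,\operatorname{span}g_S)^2=\|\phi_i\|^2$.

Let $c_i\in\mathbb R^N$, supported on $S$, hold the coefficients of the projection of $g_i$ onto $\operatorname{span}g_S$. Draw independent $\zeta_i\sim\mathrm{Bernoulli}(\pi_i)$, and set

$$w=\sum\nolimits_ip_i\Big(c_i+\frac{\zeta_i}{\pi_i}(\mathbf 1_i-c_i)\Big),$$

where $\mathbf 1_i$ is the $i$-th basis vector. This rule is unbiased given $S$, and $|w|\le2\sum_i\pi_i=2W(\phi)/\kappa$. Its variance on $g$ is at most $\sum_ip_i^2\|\phi_i\|^2/\pi_i=\kappa W(\phi)$. Eq. (3) completes the proof. ∎

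For the converse, write $\bar Z=\sum_ip_iZ_i$. Call $(Z,e,n)$ a *hard family* if $e>0$, $n\ge1$, $\|\bar Z\|\le4e$, and

$$\operatorname{dist}(\bar Z,\operatorname{span}Z_S)\ge e\quad\text{whenever }|S|\le n.$$

Scaling $Z$ and $e$ together preserves this property. The next lemma squares a witness and uses rank, an idea from quadrature lower bounds [15].

**Lemma 2.** *Let $\phi$ be an $(r,\kappa)$-witness with $W=W(\phi)\ge2\kappa$. There is a hard family with $Z\in\mathcal G_r$,*

$$n=\frac W{2\kappa},\qquad e^2=\frac{\kappa W}{16}=\frac{n\kappa^2}8,$$

*and $Z_i=0$ whenever $\phi_i=0$.*

*Proof.* Give matrices the Frobenius norm, write $\Sigma=\Sigma(\phi)$, and define

$$2Z_i=\big(\phi_i\phi_i^\top/\|\phi_i\|,\ \|\phi_i\|/\sqrt n\big).$$

If $\phi_i,\phi_j$ have norms $a,b$ and angle $\vartheta$, the matrix parts have squared distance

$$(a-b)^2+2ab\sin^2\vartheta\le2\|\phi_i-\phi_j\|^2.$$

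Since $n\ge1$, it follows that $Z\in\mathcal G_r$. Also $2\bar Z=(\Sigma,W/\sqrt n)$ has squared norm at most $3\kappa W$, so $\|\bar Z\|\le4e$.

A combination of at most $n$ vectors $Z_i$ has the form $(X,\operatorname{tr}X/\sqrt n)$, where $X$ is symmetric of rank at most $n$. Let $\delta$ be its distance from $2\bar Z$, and let $\Pi$ project onto the range of $X$. Then

$$\operatorname{tr}X=\langle\Pi,X-\Sigma\rangle+\langle\Pi,\Sigma\rangle\le\sqrt n\|X-\Sigma\|+W/2.$$

Hence $W/2\le(W-\operatorname{tr}X)+\sqrt n\|X-\Sigma\|\le\sqrt{2n}\,\delta$. This gives $\delta^2\ge\kappa W/4=(2e)^2$. ∎

*Proof of Theorem 3.* Lemma 1 is the upper bound. For the lower bound, test any rule on the family of Lemma 2. Each realization either selects more than $n$ clients, at price at least $\kappa W/2$, or has squared error at least $\kappa W/16$. Take the supremum over witnesses. ∎

### C. Separating the Time Scales

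Simply adding witnesses from all scales would lose a logarithm. We avoid this by making each client active at only three scales.

**Lemma 3.** *Let $\kappa_s=\kappa_1/\sqrt s$ with $\kappa_1\le1$, and let $\phi^s$ be an $(s,\kappa_s)$-witness for each $s\in\mathcal R$. There are $(s,\kappa_s)$-witnesses $\psi^s$ such that each client has $\psi_i^s\ne0$ for at most three $s$, and*

$$\sum\nolimits_s\kappa_sW(\psi^s)\ge\frac1{110}\sum\nolimits_s\kappa_sW(\phi^s)-1.$$

*Proof.* Let $\beta(b)=\min\{1,(b-1)_+\}$. Using orthogonal direct sums over $r\in\mathcal R$, define

$$\Psi_i^s=\bigoplus_{r\ge s}(s/r)^{1/4}\phi_i^r,\qquad b_i^s=\frac{\|\Psi_i^s\|}s,$$

$$c_i^s=s\big(\beta(b_i^s)-\beta(b_i^{2s})\big),\qquad\psi_i^s=\frac{c_i^s}5\frac{\Psi_i^s}{\|\Psi_i^s\|}.$$

Here $b_i^{2J}=0$, and $\psi_i^s=0$ when $c_i^s=0$.

*Support.* We have $b_i^s\ge2^{3/4}b_i^{2s}$, so $0\le c_i^s\le s$. If $c_i^s>0$, then $b_i^s>1$ and $b_i^{2s}<2$. In that case $b_i^r<1$, and hence $c_i^r=0$, for all $r\ge8s$. So at most three scales are active.

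*Membership in $\mathcal G_s$.* With respect to $\rho$, the family $\Psi^s$ is 2-Lipschitz, since $\sum_{k\ge0}2^{-k/2}<4$. Thus $c^s$ is 3-Lipschitz. Where $c_i^s>0$, the vector $s\Psi_i^s/\|\Psi_i^s\|$ is the projection of $\Psi_i^s$ onto the ball of radius $s$, so it is 2-Lipschitz there. Therefore $5\psi^s$ is 5-Lipschitz, and $\psi^s\in\mathcal G_s$.

*Spectral bound.* Since $c_i^s\le\|\Psi_i^s\|$, we have $5\Sigma(\psi^s)\preceq\Sigma(\Psi^s)$. The $r$-th diagonal block of $\Sigma(\Psi^s)$ is at most $(s/r)^{1/4}\Sigma(\phi^r)$. The operator norm of a positive semidefinite matrix is at most the sum of those of its diagonal blocks. Here that sum is at most $\kappa_s\sum_{k\ge0}2^{-3k/4}<3\kappa_s$.

*Size.* Fix $i$. If $b_i^1<2$, then $\|\phi_i^r\|\le2r^{1/4}$, so $\sum_r\|\phi_i^r\|/\sqrt r\le13$.

Otherwise, let $s$ be the largest scale with $b_i^s\ge2$. Use $\|\phi_i^r\|\le r$ for $r\le s$, and $\|\phi_i^r\|\le4s(r/2s)^{1/4}$ for $r\ge2s$. Summing gives $\sum_r\|\phi_i^r\|/\sqrt r\le22\sqrt s$. Telescoping gives $\sum_{r\ge s}c_i^r/\sqrt r\ge\sqrt s$. In both cases,

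$$\sum\nolimits_r\|\phi_i^r\|/\sqrt r\le22+110\sum\nolimits_r\|\psi_i^r\|/\sqrt r.$$

Multiply by $\kappa_1p_i$ and sum over $i$. ∎

## V. Matching Lower Bound

Replacing $f_i(x)$ by $L\epsilon^{-2}f_i(\epsilon x/L)$ and $\rho$ by $\rho/\epsilon$ leaves $J$ and $Q$ unchanged. We therefore take $L=\epsilon=1$, so that $\Delta>J/2$.

### A. Hard Instance

As in [16], the instance is a chain of hidden vectors, which we call *keys*. A *clock* coordinate determines which copies of the hard families appear in the clients' gradients. A *lock* exposes the next key only when enough of their means have been located.

*1) Parameters:* Fix an integer $m\ge1$, reals $h\ge1$ and $\alpha>0$, and a finite set $\mathcal P$ of positive integer *periods*. For $\ell\in\mathcal P$, let $(Z^\ell,e_\ell,n_\ell)$ be hard families in $\mathbb R^N$ with

$$\sum\nolimits_\ell e_\ell^2=1,\qquad\|Z_i^\ell\|\le h\ell,\qquad\|Z_i^\ell-Z_j^\ell\|\le\alpha\rho_{ij}.\tag{5}$$

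Assume each client has $Z_i^\ell\ne0$ for at most three periods.

*2) Variables:* The model consists of a clock $\tau\in\mathbb R$, vectors $z_1,\dots,z_m\in\mathbb R^{d_0}$, and a vector $y_b\in\mathbb R^{d_0}$ for each *block* $b=(\ell,k)$ with $1\le k\le\lceil m/\ell\rceil$.

Independently draw keys $v_j$ uniformly from the sphere of radius 8, and uniform linear isometries $U_b:\mathbb R^N\to\mathbb R^{d_0}$. Put $\delta_j=\|z_j-v_j\|$ and $\mu_b=U_b\bar Z^\ell$.

*3) Losses:* Fix the following smooth functions.

- $\chi$ is nonincreasing, equals 1 on $(-\infty,1/4]$, and equals 0 on $[1/2,\infty)$.
- $\omega$ takes values in $[0,1]$, equals 1 on $[-1,0]$, and vanishes outside $[-2,1]$.
- $\sigma$ is nondecreasing, equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and satisfies $\sum_{j\in\mathbb Z}\sigma'(\tau-j)=1$. A mollified linear ramp will do.
- $\Phi_0,\Phi_1$ are nonincreasing and constant on $[0,1]$. We require $\Phi_0'\le-1$ on $[2,3]$ and $\Phi_0=0$ on $[4,\infty)$. Likewise, $\Phi_1'\le-1$ on $[3,17]$ and $\Phi_1=0$ on $[18,\infty)$.
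- $\Gamma(y)=\varphi(\|y\|)y/\|y\|$, where $0\le\varphi'\le1$, $\varphi(u)=u$ on $[0,6]$, and $\varphi$ is constant on $[7,\infty)$. The map $\Gamma$ is 1-Lipschitz, and its values and second derivative are bounded independently of $d_0$.

Let $o_j=\chi((\delta_j-1)/4)$, which is 1 for $\delta_j\le2$ and 0 for $\delta_j\ge3$. Set $o_j=1$ for $j\le0$ and $o_j=0$ for $j>m$. Lock $j$ uses the blocks $b=(\ell,\lceil j/\ell\rceil)$, one per period:

$$\Lambda_j=1-\chi(S_j),\qquad S_j=\sum\nolimits_\ell e_\ell^2\,\chi\big(\|y_b-\mu_b\|/e_\ell\big).$$

For a large universal constant $B$, all clients share the function

$$\begin{aligned}H={}&\frac12\sum_b\|y_b\|^2+\frac12\sum_{j=1}^m(\|z_j\|-8)_+^2\\&+B\sum_{j\le0}\big(1-\sigma(\tau-j)\big)+B\sum_{j\ge1}\sigma(\tau-j)(1-2o_j)\\&-\sum_{j=1}^m\Big[B\Phi_0(\delta_j)+\big(o_{j+1}+\omega(\tau-j)\,o_{j-1}\Lambda_j\big)\Phi_1(\delta_j)\Big].\end{aligned}$$

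Client $i$ holds

$$f_i=H-\sum_{b=(\ell,k)}\theta_b\,\big\langle U_bZ_i^\ell,\ \ell\,\Gamma(y_b/\ell)\big\rangle.\tag{6}$$

We use three variants.

- *Plain:* $\theta_b=\omega(\tau/\ell-k)$.
- *Gated:* $\mathcal P=\{1\}$ and $\theta_b=\omega(\tau-k)\,o_{k-1}$.
- *Lock-free:* there are no blocks, Eq. (5) is dropped, and $\Lambda_j\equiv1$.

**Lemma 4.** *There are universal constants $B$ and $C_1\ge1$ for which every variant has the following properties.*

*(a) Each $f_i$ is $C_1h$-smooth, $\|\nabla f_i-\nabla f_j\|\le C_1\alpha\rho_{ij}$, and $f(0)-\inf f\le C_1m$.*

*(b) If $\|\nabla f\|\le1/8$, then $\delta_m<2$.*

*Proof.* (a) The first line of $H$ is 1-smooth. All other radial functions are constant near their centers, so their derivatives have dimension-free bounds. Each $S_j$ has a bounded block-diagonal Hessian, and $\|\nabla S_j\|^2\le C\sum_\ell e_\ell^2=C$.

At any $\tau$, only boundedly many terms of $H$ involve a lock or have a nonzero derivative in $\tau$. The remaining terms have a block-tridiagonal Hessian with bounded blocks. Hence $H$ is $C$-smooth.

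At any $\tau$, at most four blocks per period are *active*, meaning $\tau/\ell-k\in[-2,1]$. So at most twelve terms contribute to the sum in Eq. (6). Each has gradient norm at most $C\|Z_i^\ell\|$ and Hessian norm at most $C\|Z_i^\ell\|/\ell$. This proves smoothness. The gradient bound applied to $Z_i^\ell-Z_j^\ell$ proves the dissimilarity bound.

Finally, $f(0)\le B$, and the last two lines of $H$ sum to at least $-Cm$. The remaining terms of $f$ sum to at least $-\frac12\sum_b\theta_b^2\|\mu_b\|^2\ge-32$.

(b) Assume $\|\nabla f\|\le1/8$. In this part, $C$ does not depend on $B$.

*Blocks.* The lock terms of $f$ are nondecreasing in $\|y_b-\mu_b\|$. Hence, for some $\lambda_b\ge0$,

$$\nabla_{y_b}f=y_b-\theta_b\,\Gamma'(y_b/\ell)^\top\mu_b+\lambda_b(y_b-\mu_b).$$

It follows that $\|y_b\|\le\|\mu_b\|+\|\nabla_{y_b}f\|\le5$. So $\Gamma$ is the identity near $y_b/\ell$, and

$$\theta_b=1\ \Longrightarrow\ \|y_b-\mu_b\|\le\|\nabla_{y_b}f\|.\tag{7}$$

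*Keys.* Treat $\delta_j$ as a separate argument of $f$. Every term of $H$ is nondecreasing in it. The gate contributes at most $C$ in absolute value to $\partial_{\delta_j}f$, and only when $\delta_j\in[2,3]$. There the $\Phi_0$ term contributes at least $B$. For large $B$, we thus have $\partial_{\delta_j}f\ge0$ everywhere and $\partial_{\delta_j}f\ge1$ on $[2,3]$. Now

$$\nabla_{z_j}f=(\partial_{\delta_j}f)\frac{z_j-v_j}{\delta_j}+(\|z_j\|-8)_+\frac{z_j}{\|z_j\|}.$$

The two terms have nonnegative inner product, so each has norm at most $1/8$. Consequently $\delta_j\le17$ and $\delta_j\notin[2,3]$, so $o_j\in\{0,1\}$. Moreover, the slope of $\Phi_1$ gives

$$o_j=0\ \Longrightarrow\ o_{j+1}+\omega(\tau-j)\,o_{j-1}\Lambda_j\le1/8.\tag{8}$$

*Clock.* Suppose $o_m=0$, and let $j$ be the first index with $o_j=0$. By Eq. (8), $o_k=0$ for all $k\ge j$. The second line of $H$ has $\tau$-derivative $B\sum_k\sigma'(\tau-k)(1-2o_k)$. This equals $-B$ for $\tau\le j-1$ and $B$ for $\tau\ge j$. The other terms of $f$ contribute at most

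$$C+C\sum\nolimits_{b\text{ active}}\|\mu_b\|\big(\|\mu_b\|+\|\nabla_{y_b}f\|\big)\le C$$

in absolute value. For large $B$, this forces $\tau\in(j-1,j)$.

Then $\omega(\tau-j)=1$, and $\theta_b=1$ for every block of lock $j$. By Eq. (7), those blocks with $\|y_b-\mu_b\|>e_\ell/4$ have $\sum e_\ell^2\le16/64$. Thus $S_j\ge3/4$ and $\Lambda_j=1$, contradicting Eq. (8). Hence $o_m=1$ and $\delta_m<2$. ∎

We will always take

$$\alpha\le\frac1{8C_1},\qquad m=\Big\lfloor\frac J{128C_1^2h}\Big\rfloor.\tag{9}$$

With $\eta=8C_1h$, the losses $8\eta f_i(x/\eta)$ then satisfy Assumptions 1–3. Succeeding on them means finding a point with $\|\nabla f\|\le1/8$.

### B. What an Algorithm Can Learn

For the plain and gated variants, order the participations one after another and keep the following record.

- A query to client $i$ *touches* an active block $(\ell,k)$ if $Z_i^\ell\ne0$. In the gated variant, key $k-1$ must also have been released before the query.
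- A block is *broken* once more than $n_\ell$ distinct clients have touched it.
- Key $j$ is *released* once key $j-1$ is released and the broken blocks of lock $j$ have $\sum e_\ell^2>1/4$. Key 0 counts as released from the start.

For the lock-free variant, split each round into $I$ layers of simultaneous queries, and release one further key per layer.

**Lemma 5.** *Suppose no query sequence within the budget $(T,M,I)$ releases key $m$. If*

$$d_0\ge N+C\big(A+\log(2TMIm(|\mathcal P|+1))\big),$$

*then every $A$-informed algorithm finds a point with $\|\nabla f\|\le1/8$ with probability at most $1/3$.*

*Proof.* Fix the random seed and the $A$-bit string. Consider a simulated execution that reveals $U_bZ_i^\ell$ when client $i$ touches $b$, reveals $\mu_b$ when $b$ breaks, and reveals $v_j$ when key $j$ is released.

After updating the record, the simulation answers a query from Eq. (6) with three deletions:

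- the terms of Eq. (6) for blocks that this query does not touch;
- the summands of $S_j$ for unbroken blocks;
- the factors $o_j$, $\Phi_0(\delta_j)$ and $\Phi_1(\delta_j)$ for unreleased keys, which are set to zero.

Every answer then depends only on revealed data.

Call a query *safe* if, before the update, $\|y_b-\mu_b\|>e_\ell/2$ for all unbroken blocks and $\delta_j>4$ for all unreleased keys. Near a safe query, the deletions change nothing. This is immediate except for $\Phi_1(\delta_j)$ with $j$ unreleased. Its coefficient vanishes, because $o_{j+1}=0$ and either $o_{j-1}=0$ or $\Lambda_j=0$. So the real and simulated executions agree while all queries are safe.

What the simulation reveals next depends only on what it has already revealed. Given its history, the isometry $U_b$ of an unbroken block is therefore uniform subject to its revealed values. By hardness, $\mu_b$ is uniform on a sphere of radius at least $e_\ell$, in an affine space of dimension at least $d_0-N$. Unreleased keys remain uniform.

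A ball of radius at most $R/2$ meets a sphere of radius $R$ inside a cap of half-angle $30^\circ$. In $\mathbb R^n$, a cap of half-angle $\vartheta<\pi/2$ has measure at most $e^{-n\cos^2\vartheta/2}$ [17]. So each safety condition fails with probability at most $e^{-3(d_0-N)/8}$.

Take a union bound over all queries, the output, all blocks and keys, and all $2^A$ strings. With probability at least $2/3$, the output has $\delta_m>4$ whichever string is supplied. Lemma 4(b) completes the proof. ∎

The probability includes the random instance, so the algorithm fails on some fixed instance. We first apply this to a single scale. Put $C_2=1024C_1^2$.

**Lemma 6.** *Let $\phi$ be an $(r,\kappa)$-witness with $r\ge1$, $\kappa\le1$ and $\kappa W(\phi)\ge C_2$. For every $I$ and $A$, in sufficiently high dimension, at least $c\kappa^{-2}(1+J/r)$ participations are necessary.*

*Proof.* Lemma 2 gives a hard family with $e\ge8C_1$ and $n\ge\kappa^{-2}$.

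First scale it down to $e=2$, and take $f_i(y)=\frac12\|y\|^2-\langle UZ_i,y\rangle$ for a uniform isometry $U$. The gap is at most 32, so Assumptions 1–3 hold. Success requires $\|y-U\bar Z\|\le e/2$, while client $i$ reveals only $UZ_i$. By the cap estimate and union bound above, more than $n$ clients must be contacted.

Next scale it down to $e=1$, and use the gated variant with $h=r$ and Eq. (9). If $m=0$, the first bound already suffices. Otherwise, block $k$ can be touched only after key $k-1$ is released, and $\lfloor n\rfloor+1$ clients must touch it before key $k$ is released. At least $\lfloor n\rfloor$ new participations begin between these releases. Lemma 5 then shows that $m\lfloor n\rfloor\ge cJn/r$ participations are necessary. ∎

### C. Proofs of the Main Results

For an integer $k\ge1$ and $Q>0$, set

$$q=\frac Q{2k^2},\qquad\kappa_0^2=\frac1q,\qquad\kappa_s^2=\frac J{sq}\quad(s\in\mathcal R).$$

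We claim that

$$E(G,\kappa_0)+\sum\nolimits_sE(s,\kappa_s)\ge k.\tag{10}$$

Otherwise, some rules have total variance below $k$ and cost below $kq$ in Eq. (2). Averaging $k$ copies of each gives feasible rules of cost below $k^2q=Q/2$, which is impossible.

*Proof of the lower bound in Theorem 1.* The lock-free variant with $h=1$ and Lemma 5 give $2T\ge m\ge cJ$.

Let $k$ be a large universal integer. If $q<J$, then $Q=\mathcal O(J)$ and we are done. So assume $q\ge J$, which makes $\kappa_0$ and all $\kappa_s$ at most 1. It suffices to show $TM\ge cq$.

If $E(G,\kappa_0)\ge k/2$, this follows from Lemmas 1 and 6. Otherwise, Eq. (10) and Lemma 1 give witnesses with $\sum_s\kappa_sW(\phi^s)\ge k/6$.

Apply Lemma 3 and discard the scales with $W(\psi^s)<2\kappa_s$. They contribute at most $2\sum_s\kappa_s^2\le4$ to $\sum_s\kappa_sW(\psi^s)$. Lemma 2 turns the remaining witnesses into hard families $Z^s\in\mathcal G_s$ with

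$$\sum\nolimits_se_s^2\ge\frac{k/660-5}{16}\ge64C_1^2.$$

Scale them down by a common factor so that $\sum_se_s^2=1$. Use the plain variant with these scales as periods and $h=1$. Eqs. (5) and (9) hold, and

$$se_s^2\le sn_s\kappa_s^2/8=n_sJ/(8q).$$

Suppose key $m$ is released. Then the broken blocks of each of the $m$ locks have $\sum e_s^2>1/4$. A block of period $s$ serves at most $s$ locks, so

$$\frac m4\le\sum_{b\text{ broken}}se_s^2\le\frac J{8q}\sum_{b\text{ broken}}n_s\le\frac J{8q}\cdot12\cdot2TM.$$

The last step holds because each of the at most $2TM$ queries touches at most twelve blocks. Since $m\ge cJ$, Lemma 5 gives $TM\ge cq$. The dimension is $\mathcal O(Jd_0)$. ∎

*Proof of Theorem 2.* Take $k=\lceil3C_2\rceil(|\mathcal R|+1)$. The hypothesis gives $q\ge J$. Some term of Eq. (10) is at least $3C_2$. For that term, Lemmas 1 and 6 give $TM\ge cq\ge cQ/\log^2J$. ∎

*Proof of Corollary 1.* Constants may now depend on $a$ and $D$. Choose a maximal set of centers at pairwise distances above $2s_*$, and assign each client to a nearest center. Since $(s_*/\varsigma)^D=s_*^{-2}$, there are $\Theta(s_*^2)$ clusters. Each has radius at most $2s_*$ and weight $\mathcal O(s_*^{-2})$.

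Draw one client per cluster in proportion to $p$, and give it the cluster's weight. This rule has size $\mathcal O(s_*^2)$ and variance $\mathcal O(1)$ on every $\mathcal G_r$. In Eq. (2), use:

- $\lceil Cs^{3/2}s_*^{1/2}\rceil$ independent draws from $p$, for $s\le s_*$;
- the average of $\lceil C\sqrt{s/s_*}\rceil$ copies of the cluster rule, for $s>s_*$;
- the average of $\lceil C\rceil$ copies of the cluster rule, for $w_0$.

The variances decay geometrically on both sides of $s_*$, and sum to at most 1 for large $C$. The cost is $\mathcal O(s_*^2+Js_*)=\mathcal O(Js_*)$. Theorem 1 gives the upper bound.

For the lower bound, let $\phi_i=\sum_j(s_*-\rho_{ij})_+\mathbf 1_j$, with $j$ ranging over the centers. At most one term is nonzero, and the triangle inequality gives $\phi\in\mathcal G_{s_*}$. The matrix $\Sigma(\phi)$ is diagonal with entries $\mathcal O(1/s_*)$. The balls of radius $s_*/2$ give $W(\phi)\ge cs_*$. Lemma 6 with $\kappa=C/s_*$ yields $TM\ge cJs_*$. ∎

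*Remark:* For equal weights and all distances equal to $\varsigma$, the same proof works with $s_*=\min\{\sqrt N,\varsigma/\epsilon\}$. Replace the cluster rule by full participation or by $\lceil s_*^2\rceil$ independent draws, and take $\phi_i=s_*\mathbf 1_i/2$.

## VI. Related Work

**Momentum and variance reduction.** Recursive estimators attain the optimal rates for unstructured populations [4], [5], and have been adapted to different selection costs [24]. The closest algorithmic analysis is that of Tyurin *et al.* [8], who combine PAGE with importance and stratified sampling. Their gains from stratification come from similarity of Hessians within groups, and they prove upper bounds.

**Client selection.** Stratified sampling [19] and clustered client sampling [1], [3] reduce one-step variance. Neighbor-based methods and coresets [12], [20], [21] share gradients between similar examples, mainly for convex objectives. To our knowledge, no earlier work determines the optimal non-convex complexity for a given similarity metric.

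**Lower bounds and quadrature.** Hidden chains and random embeddings underlie the bounds of [6], [16], and Patel *et al.* [9] give lower bounds for distributed zero-respecting algorithms. Peng *et al.* [7] obtain the tight $\sqrt N$ factor under individual smoothness by hiding a weak signal in many components behind flat gates. Our instance shares that principle, and adds locks that combine several time scales. The exponent in Corollary 1 corresponds to that of parametric integration [22]. For scalar Lipschitz integrands, Creutzig *et al.* [23] bound randomized quadrature through quantization numbers. Theorem 3 treats vector-valued integrands through a spectral quantity instead.

## VII. Conclusion

In this paper, we showed that the static sampling problem in Eq. (2) determines the optimal round complexity of smooth non-convex FL for every client weighting and similarity metric. Dyadic momentum with unbiased selection attains it, and fully informed selection cannot beat it by more than a constant factor.

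The results assume exact local gradients, a known metric and unrestricted model dimension. The rules for Corollary 1 are explicit, but we give no running-time bound for computing near-optimal rules in a general metric. Whether the logarithmic factor in Theorem 2 is necessary also remains open.
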